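# Sparse Recovery by Jacobi and Gauss-Seidel Thresholding for $l_q$ Regularized Least Squares with Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_q$ ($0<q<1$) regularized least squares problem can be solved by iterative thresholding with Jacobi updates (JAITA) or with Gauss-Seidel updates (GAITA), and GAITA converges for a wider range of step sizes. We ask whether the two algorithms find the same signal when they start at zero on noiseless data with a small fixed regularization parameter $\lambda$. We prove, for every matrix and all sufficiently small $\lambda$, that each entry of the output is either zero or has the sign given to it by the unregularized iteration. We then show that JAITA recovers every 1-sparse signal if the columns are normalized and pairwise non-parallel, so two measurements suffice in any dimension. For GAITA with step size $\mu$ and a large $m\times N$ column-normalized Gaussian matrix, the permitted signs beyond position $\mu^{-2}m\log m$ are asymptotically independent fair coins, and this position is sharp. Hence GAITA misses a positive fraction of the 1-sparse signals even with $(1-\varepsilon)\mu^2N/\log N$ measurements. If the matrix has a nontrivial kernel, neither algorithm recovers all 2-sparse signals.

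## 1. Introduction

This paper concerns the problem

$$
(l_q\mathrm{LS})\qquad \min_{x\in\mathbf R^N}\Big\{T_\lambda(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_q^q\Big\},
$$

where $0<q<1$, $\lambda>0$, and $A\in\mathbf R^{m\times N}$ has nonzero columns $A_1,\dots,A_N$. Its main use is to recover a sparse signal $x^\natural$ from $y=Ax^\natural$. The penalty biases the solution, so accurate recovery requires a small $\lambda$. For $q=1$, every convergent solver then approaches a solution of $Ax=y$ of least $l_1$ norm. For $q<1$, the answer may depend on the solver.

### 1.1 Jacobi thresholding and Gauss-Seidel thresholding

Given a step size $\mu$, let $\operatorname{prox}(z)$ be the set of minimizers of $\frac12(v-z)^2+\lambda\mu|v|^q$ over $v\in\mathbf R$. Both algorithms replace $x_i$ by an element of

$$
\operatorname{prox}\big(x_i+\mu A_i^T(y-Ax)\big).
$$

JAITA does this for all $i$ at once. GAITA, proposed by Zeng, Peng and Lin [1], does it for $i=1,\dots,N$ in turn, always using the current $x$. We assume throughout that

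$$
0<\mu<\|A\|^{-2}\ \text{ for JAITA},\qquad 0<\mu<\big(\max_i\|A_i\|\big)^{-2}\ \text{ for GAITA}.
$$

The iterates then converge [1, 2, 3]. We denote their limit by $x^\lambda$.

**Definition 1.1.** An algorithm *recovers* $x^\natural$ if, with $y=Ax^\natural$ and $x^0=0$, we have $x^\lambda\to x^\natural$ as $\lambda\to0$.

Here $A$, $q$ and $\mu$ are fixed, and each run uses a single value of $\lambda$. A *spike* is a nonzero multiple of a coordinate vector $e_i$.

### 1.2 Does the updating rule matter?

The comparison in [1] uses noiseless data, $x^0=0$ and $\lambda=0.001$. Both algorithms find the signal, and GAITA with the recommended $\mu=0.95$ needs about one tenth as many iterations. This suggests that the updating rule affects only the speed. Consider, however,

$$
A=\begin{pmatrix}4/5&4/5&1\\ 3/5&-3/5&0\end{pmatrix},\qquad x^\natural=e_3. \tag{1.1}
$$

For every $q\in(0,1)$, JAITA recovers this signal and GAITA with $\mu=0.95$ does not (see Section 4). Two questions arise.

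**(Q1)** What determines the signs of the output when $\lambda$ is small?

**(Q2)** Is (1.1) exceptional, or does the Gauss-Seidel rule also lose signals on typical matrices?

### 1.3 Related Literature

Convergence of thresholding methods for ($l_q$LS) is treated in [1–5], and linear rates in [6]. The signs of the iterates are known to become constant after finitely many steps; see [1, Theorem 3.7] and the recent paper [7]. These results do not identify the final signs.

For Gaussian matrices, global $l_q$ minimization recovers all signals with up to a constant times $m/\log(N/m)$ nonzero entries [8]. Recovery guarantees for thresholding and active set algorithms have been obtained by decreasing $\lambda$ during the run or by truncating the iterates [9, 10, 11]. The guarantees for all stationary points in [12] require a weakly convex penalty, which $|\cdot|^q$ is not. We know of no earlier recovery analysis of the plain iterations in the limit of Definition 1.1.

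Several ingredients have precedents. Limits of linear iterations for singular systems are classical [13], and Gauss-Seidel need not find the least-norm solution [14]. Using the singular derivative of $|\cdot|^q$ to exclude small entries is the idea of the lower bound theory in [15]. In reweighting methods such as FOCUSS [16], a zero entry stays zero by construction, whereas thresholding can reactivate it. Finally, the scale $m\log m$ is familiar from the cutoff for products of random reflections [17].

### 1.4 Contributions

Theorem 3.2 answers (Q1) with no further assumption on $A$. For small $\lambda$, every nonzero entry of $x^\lambda$ has the sign of the corresponding entry of $\bar x$, the limit of the same algorithm with $\lambda=0$.

Theorem 3.4 shows that JAITA recovers a spike whenever $l_1$ minimization does. By Corollary 3.3, sparsity one is the most that can be guaranteed for all signals.

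Theorems 3.6 and 3.7 answer (Q2). For column-normalized Gaussian matrices, the signs of $\bar x$ for GAITA become fair coins after position $\mu^{-2}m\log m$. If $N$ is much larger than this, GAITA misses asymptotically at least half of the spikes, while JAITA misses none.

### 1.5 Organization

Section 2 puts both algorithms in a common form. Section 3 contains the recovery analysis, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. In the deterministic arguments, $C$ denotes constants independent of $\lambda$ and of the iteration number. The component of $y$ orthogonal to $\operatorname{range}(A)$ does not affect the iterates, so we assume $y\in\operatorname{range}(A)$. The initial point $x^0$ does not depend on $\lambda$.

Put

$$
\eta=(2\lambda\mu(1-q))^{1/(2-q)},\qquad \tau=\frac{2-q}{2-2q}\,\eta .
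$$

Then $\tau\to0$ and $\tau^2/\lambda\to0$ as $\lambda\to0$. By the formula for the thresholding function [1, 4], every $v\in\operatorname{prox}(z)$ satisfies $|z-v|\le\tau$. If $v\ne0$, then also $|v|\ge\eta$ and $z-v=\lambda\mu q\operatorname{sgn}(v)|v|^{q-1}$.

We count one full sweep of GAITA as one iteration. Let $r^n=y-Ax^n$ and $\Delta^n=x^{n+1}-x^n$. Let $M=I/\mu$ for JAITA. For GAITA, let $M$ be $I/\mu$ plus the strictly lower triangular part of $A^TA$. Both algorithms then satisfy

$$
M\Delta^n=A^Tr^n-\xi^n, \tag{2.1}
$$

where

$$
\|\xi^n\|_\infty\le\tau/\mu,\qquad \xi_i^n=\lambda q\operatorname{sgn}(x_i^{n+1})|x_i^{n+1}|^{q-1}\ \text{ if }x_i^{n+1}\ne0. \tag{2.2}
$$

They also satisfy the sufficient decrease inequality

$$
T_\lambda(x^n)-T_\lambda(x^{n+1})\ge c_0\|\Delta^n\|^2. \tag{2.3}
$$

For JAITA, $c_0=\frac12(\mu^{-1}-\|A\|^2)$ [2]. For GAITA, summing [1, Property 3.1] over a sweep gives $c_0=\frac12(\mu^{-1}-\max_i\|A_i\|^2)$.

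When $\lambda=0$, one iteration multiplies the residual by $P=I-AM^{-1}A^T$. For JAITA, $P=I-\mu AA^T$. For GAITA, $P=P_N$, where

$$
P_j=(I-\mu A_jA_j^T)\cdots(I-\mu A_1A_1^T),\qquad P_0=I.
$$

The $j$-th factor fixes the vectors orthogonal to $A_j$ and strictly shortens all others. So in both cases $P$ maps $\operatorname{range}(A)$ into itself with norm at most some $\rho\in(0,1)$. The unregularized iteration therefore converges to

$$
\bar x=x^0+M^{-1}A^T\sum_{n\ge0}P^nr^0,\qquad A\bar x=y. \tag{2.4}
$$

For $x^0=0$, JAITA gives the least-norm solution $\bar x=A^+y$, while GAITA gives

$$
\bar x_i=\mu A_i^TP_{i-1}\sum_{n\ge0}P^ny. \tag{2.5}
$$

The regularized iteration first follows the unregularized one and then moves in small steps.

**Property 2.1.** *Let $n_\lambda$ be the least positive integer with $\rho^{n_\lambda}\le\tau$. Then $x^{n_\lambda}\to\bar x$ as $\lambda\to0$. For small $\lambda$ and all $n\ge n_\lambda$,*

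$$
\|r^n\|+\|\Delta^n\|\le C\tau,\qquad \|x^n\|\le C.
$$

The proof is in Appendix A.1.

## 3. Recovery Analysis

We first prove a restriction on the signs that holds for both algorithms, and then treat each algorithm in turn.

### 3.1 Sign Locking

After time $n_\lambda$, an entry that comes close to zero may still be reactivated. The next lemma shows that it cannot grow back.

**Lemma 3.1.** *For every $\varepsilon>0$ there are $\delta,\lambda_0>0$ with the following property. If $\lambda<\lambda_0$, $n\ge n_\lambda$ and $|x_i^n|\le\delta$, then $|x_i^l|\le\varepsilon$ for all $l\ge n$, and $x_i^\lambda=0$.*

The proof is in Appendix A.2.

**Theorem 3.2.** *For either algorithm and any $A$, $y$ and $x^0$, there are $\delta,\lambda_0>0$ such that, for all $\lambda<\lambda_0$ and all $i$,*

$$
\text{either}\quad x_i^\lambda=0\quad\text{or}\quad \operatorname{sgn}(\bar x_i)\,x_i^\lambda\ge\delta .
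$$

**Proof.** Apply Lemma 3.1 with $\varepsilon=1$. If $x_i^\lambda\ne0$, then $|x_i^n|>\delta$ for all $n\ge n_\lambda$. For small $\lambda$, Property 2.1 gives $\|\Delta^n\|<\delta$ for these $n$, and $\|x^{n_\lambda}-\bar x\|<\delta$. So all these $x_i^n$ have the sign of $\bar x_i$. ∎

From now on $x^0=0$ and $y=Ax^\natural$. By Theorem 3.2, a necessary condition for recovery is

$$
x_i^\natural\,\bar x_i>0\qquad\text{for all }i\in\operatorname{supp}(x^\natural). \tag{3.1}
$$

This condition does not involve $q$.

**Corollary 3.3.** *If $\ker A\ne\{0\}$, then each algorithm fails to recover some 2-sparse signal.*

**Proof.** By (2.4), $\bar x=Gx^\natural$ for a matrix $G$ that vanishes on $\ker A$ and satisfies $AG=A$. If $G$ were diagonal, then $G=I$ because the columns of $A$ are nonzero, which is impossible. So $G_{ij}\ne0$ for some $i\ne j$. For small $t>0$, the signal $e_j-t\operatorname{sgn}(G_{ij})e_i$ violates (3.1) at $i$. ∎

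### 3.2 Recovery by JAITA

For a spike, the least-norm solution always satisfies (3.1). Its entry on the support can nevertheless be tiny, and it need not be the largest entry. The next theorem shows that it still survives.

**Theorem 3.4.** *Let $x^\natural$ be a spike that is the unique minimizer of $\|x\|_1$ subject to $Ax=Ax^\natural$. Then JAITA recovers $x^\natural$ for every $q\in(0,1)$. In particular, if the columns of $A$ are pairwise non-parallel unit vectors, JAITA recovers every spike.*

The proof is in Appendix A.3. The last hypothesis holds for almost every matrix with unit columns as soon as $m\ge2$, whatever the value of $N$.

The signals in Corollary 3.3 have entries of very different sizes. Condition (3.1) also limits the recovery of signals with entries of equal size.

**Property 3.5.** *Let $A$ have independent $\mathcal N(0,1/m)$ entries, and let $x^\natural$ have $k$ nonzero entries, all equal to $\pm1$. Suppose that $k$, $m$ and $N-m$ tend to infinity and that*

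$$
m\le(2-\varepsilon)(1-m/N)\,k\log k
$$

*for a fixed $\varepsilon>0$. Then the probability that JAITA recovers $x^\natural$ tends to zero.*

The proof is in Appendix A.4. In particular, JAITA fails when $m/N$ and $k/m$ converge to any numbers in $(0,1)$.

### 3.3 The Horizon of GAITA

Let the columns of $A$ be independent and uniform on the unit sphere of $\mathbf R^m$. This is the column-normalized Gaussian model used in [1]. We let $m\to\infty$. The dimension $N$, the step size $\mu\in(0,1)$ and the signals are deterministic and may depend on $m$. Define the *horizon*

$$
H=\frac{m\log m}{\mu^2}.
$$

Assume that there is an integer $p\le N$ with

$$
\mu^2p/m-\log m\to\infty. \tag{3.2}
$$

For example, $p=\lceil H+\mu^{-2}m\sqrt{\log m}\rceil=(1+o(1))H$ satisfies (3.2). We call an index $i$ *late* if $i>p$, and *early* otherwise. Let $\Phi$ be the standard normal distribution function.

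**Theorem 3.6.** *The following hold for GAITA, uniformly in the signals and indices involved.*

*(a) For $x^\natural=e_i$ with $1\le i\le N$,*

$$
\Pr(\bar x_i>0)=\Phi\Big(\sqrt m\,e^{-\mu^2i/(2m)}\Big)+o(1).
$$

*(b) Fix $d$. For any $x^\natural$ and any $d$ distinct late indices in its support, each pattern in $\{\pm1\}^d$ occurs as the signs of $\bar x$ at these indices with probability $2^{-d}+o(1)$.*

*(c) For distinct late $i$ and $j$, the events in (a) for the signals $e_i$ and $e_j$ occur together with probability $\frac14+o(1)$.*

The proof is in Appendices A.5 and A.6. Informally, $j$ updates multiply the mean of the residual by about $e^{-\mu j/m}$, but its length only by about $e^{-\mu(2-\mu)j/(2m)}$. The correlation between the residual and $y$ thus decays like $e^{-\mu^2j/(2m)}$. At $j=H$ it reaches $m^{-1/2}$, the level of an unrelated column.

**Theorem 3.7.** *In the same setting, the following hold for every $q\in(0,1)$.*

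*(a) If the support of $x^\natural$ contains $\ell$ late indices, then GAITA recovers $x^\natural$ with probability at most $2^{-\ell}+o(1)$.*

*(b) If moreover $\ell\to\infty$, then with probability tending to one, $x^\lambda$ is zero or has the wrong sign at no fewer than $(\frac12-o(1))\ell$ of these indices, for all sufficiently small $\lambda$.*

*(c) If $N-p\to\infty$, then with probability tending to one, GAITA fails to recover at least $(\frac12-o(1))(N-p)$ of the signals $e_1,\dots,e_N$. JAITA recovers all of them almost surely.*

**Proof.** By (3.1) and Theorem 3.6(b), the probability in (a) is at most $2^{-\min(d,\ell)}+o(1)$ for every fixed $d$. This proves (a).

In (b) and (c), the relevant violations of (3.1) have probability $\frac12+o(1)$ each and $\frac14+o(1)$ in pairs, by Theorem 3.6. Chebyshev's inequality shows that the fraction of them that occur tends to $\frac12$ in probability. Now apply Theorems 3.2 and 3.4. ∎

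If $m\le(1-\varepsilon)\mu^2N/\log N$, then $H\le(1-\varepsilon)N$, and GAITA misses at least $(\varepsilon/2-o(1))N$ spikes. For fixed $\mu$, this range of $m$ is optimal up to the logarithm. Indeed, for $m=N$ the system $Ax=y$ has a unique solution, which is recovered by Property 2.1.

Read as a condition on the step size, the theorem says that recovering all spikes requires

$$
\mu\le(1+o(1))\sqrt{\frac{m\log m}{N}},
$$

although convergence holds for every $\mu<1$. A random permutation of the columns before the run does not help when $H=o(N)$, since each support index is then late with probability $1-o(1)$.

## 4. Examples

### 4.1 The $2\times3$ matrix

In (1.1) the columns are pairwise non-parallel unit vectors, so JAITA recovers $e_3$ by Theorem 3.4.

The kernel of $A$ is spanned by $v=(5,5,-8)^T$. For GAITA, (2.4) gives $\bar x=e_3+tv$ with $v^TM\bar x=0$. Since $M+M^T=(2/\mu-1)I+A^TA$, we have $v^TMv=114(1/\mu-1/2)$. Also $v^TMe_3=-8/\mu$. Hence

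$$
\bar x_3=1-\frac{64}{57(2-\mu)}.
$$

This is negative for $\mu>50/57\approx0.877$. For these step sizes, Theorem 3.2 gives $x_3^\lambda\le0$ for all small $\lambda$.

### 4.2 The size of the horizon

For $m=250$ and $\mu=0.95$, we have $H\approx1530$. The experiments in [1] use $N=500$, so all their indices lie well before the horizon. For $m=1000$, $N=10^5$ and the same step size, $H\approx7650$, and about 92% of the indices lie beyond it. These figures only evaluate the formula for $H$; we report no simulations.

## 5. Conclusion

We compared JAITA and GAITA, started at zero, in the limit of vanishing regularization.

(i) Every nonzero entry of the output has the sign chosen by the unregularized iteration.

(ii) For pairwise non-parallel unit columns, JAITA recovers all 1-sparse signals. If the kernel is nontrivial, neither algorithm recovers all 2-sparse signals.

(iii) For column-normalized Gaussian matrices, the signs chosen by GAITA become fair coins at position $\mu^{-2}m\log m$. With a constant step size, GAITA misses spikes even when $m$ is of order $N/\log N$.

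The results have two limitations. The bound $\lambda_0$ comes from compactness, depends on the data, and may be very small. Also, (3.1) is only a necessary condition. We have not proved that GAITA recovers spikes before the horizon, or that JAITA recovers typical $k$-sparse signals for $k\ge2$.

## Appendix

### A.1 Proof of Property 2.1

By (2.1), $r^{n+1}=Pr^n+AM^{-1}\xi^n$, and all terms lie in $\operatorname{range}(A)$. Hence (2.2) gives $\|r^n-P^nr^0\|\le C\tau$ for all $n$. With (2.1), this yields $\|r^n\|+\|\Delta^n\|\le C\tau$ for $n\ge n_\lambda$.

Summing (2.1) and comparing with (2.4) gives $\|x^n-\bar x\|\le C(n\tau+\rho^n)$. Since $n_\lambda=O(\log(1/\tau))$, we get $x^{n_\lambda}\to\bar x$. Finally, for $n\ge n_\lambda$, (2.3) gives

$$
\|x^n\|_q^q\le T_\lambda(x^{n_\lambda})/\lambda\le\|x^{n_\lambda}\|_q^q+C\tau^2/\lambda\le C. \qquad∎
$$

### A.2 Proof of Lemma 3.1

It suffices to find $\delta$ and $\lambda_0$ for which the hypotheses of the lemma imply:

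$(*)$ there is $n'>n$ with $x_i^{n'}=0$ and $|x_i^l|\le\varepsilon$ for $n\le l\le n'$.

Indeed, $(*)$ can then be applied again at $n'$, and so on. Thus $|x_i^l|\le\varepsilon$ for all $l\ge n$, and $x_i^l=0$ infinitely often. By (2.3), $\|\Delta^l\|<\eta$ for large $l$, and from then on a zero entry stays zero.

Suppose that no such $\delta$ and $\lambda_0$ exist. Then there are an index $i$, a sequence $\lambda\to0$, and times $n=n(\lambda)\ge n_\lambda$ such that $x_i^n\to0$ and $(*)$ fails. By Property 2.1, we may assume that $x^n\to z$, where $Az=y$ and $z_i=0$.

Let $J=\operatorname{supp}(z)$. Let $\mathcal B$ be the closed ball of radius $R$ about $z$, where $R\le\varepsilon$ and $R\le|z_j|/2$ for all $j\in J$. There is a constant $K$, independent of $R$ and $\lambda$, such that $\|x_J\|_q^q$ is $K$-Lipschitz on $\mathcal B$, and $\|\xi_J^l\|\le K\lambda$ whenever $x^{l+1}\in\mathcal B$. The constants below are also independent of $R$ and $\lambda$.

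*Step 1. If $R$ is small enough, then*

$$
x^{l+1}\in\mathcal B\ \text{ and }\ \|\Delta^l\|\le(K+1)\lambda/c_0\quad\Longrightarrow\quad x^{l+1}_{J^c}=0. \tag{A.1}
$$

Write $x=x^{l+1}$, $r=r^{l+1}$, $\xi=\xi^l$ and $u=x_{J^c}$. By (2.1),

$$
\|A^Tr-\xi\|=\|(M-A^TA)\Delta^l\|\le C\lambda. \tag{A.2}
$$

The vector $r+A_{J^c}u=A_J(z_J-x_J)$ lies in $\operatorname{range}(A_J)$. So it equals $A_Jh$ for some $h$ with $\|h\|\le C(\|r\|+\|u\|)$. By (2.2), $\langle u,\xi_{J^c}\rangle=\lambda q\|u\|_q^q$. Together with (A.2) and $\|\xi_J\|\le K\lambda$, this gives

$$
\|r\|^2=\langle h,A_J^Tr\rangle-\langle u,A_{J^c}^Tr\rangle\le C_1\lambda(\|r\|+\|u\|)-\lambda q\|u\|_q^q .
$$

Now $\|u\|_q^q\ge R^{q-1}\|u\|$. If $qR^{q-1}\ge C_1$, we obtain $\|r\|\le C_1\lambda$, and then $\|\xi\|\le C_2\lambda$ by (A.2). A nonzero $x_j$ with $j\notin J$ would have $|\xi_j|\ge\lambda qR^{q-1}$. So (A.1) holds once $qR^{q-1}>\max(C_1,C_2)$. Fix such an $R$.

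*Step 2. The entry $i$ vanishes before the iterates leave $\mathcal B$.*

Define

$$
\Psi(x)=\frac{\|y-Ax\|^2}{2\lambda}+\|x_{J^c}\|_q^q=\frac{T_\lambda(x)}{\lambda}-\|x_J\|_q^q\ \ge0 .
$$

Suppose that $x^l,x^{l+1}\in\mathcal B$ and $x_i^{l+1}\ne0$. Then $\|\Delta^l\|>(K+1)\lambda/c_0$ by (A.1), so (2.3) gives

$$
\Psi(x^l)-\Psi(x^{l+1})\ge\frac{c_0}{\lambda}\|\Delta^l\|^2-K\|\Delta^l\|\ge\|\Delta^l\|>\frac{\lambda}{c_0}. \tag{A.3}
$$

We have $\Psi(x^n)\to0$, because $\|r^n\|^2/\lambda\le C\tau^2/\lambda$ and $x^n_{J^c}\to0$. So, for small $\lambda$,

$$
\|x^n-z\|+\Psi(x^n)+\sup_{l\ge n}\|\Delta^l\|<R.
$$

By induction using (A.3), as long as $x_i^{n+1},\dots,x_i^l$ are nonzero, we have $\|x^l-x^n\|\le\Psi(x^n)-\Psi(x^l)$ and $x^l,x^{l+1}\in\mathcal B$. Each such step lowers $\Psi$ by more than $\lambda/c_0$. Hence there is a first $n'>n$ with $x_i^{n'}=0$, and up to that time $|x_i^l|\le R\le\varepsilon$. So $(*)$ holds, a contradiction. ∎

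### A.3 Proof of Theorem 3.4

We may assume that $x^\natural=ce_1$ with $c>0$. Since $A^+A$ is an orthogonal projection and $A_1\ne0$, we have $\bar x_1=c\|A^+Ae_1\|^2>0$.

Suppose that $x^\lambda$ stays away from $x^\natural$ along a sequence $\lambda\to0$. Let $n^*$ be the first $n\ge n_\lambda$ with $x_1^n\le0$. If there is none, put $n^*=\infty$ and $x^{n^*}=x^\lambda$. Pass to a subsequence along which $n^*$ is always finite or always infinite, and $x^{n^*}\to z$.

By Property 2.1, $Az=y$, and $z_1=0$ in the finite case. So in both cases $v=z-x^\natural$ is a nonzero vector in $\ker A$. The set $J=\operatorname{supp}(v)\setminus\{1\}$ is nonempty because $A_1\ne0$.

Apply Lemma 3.1 with $\varepsilon=\frac12\min_{j\in J}|z_j|$. For small $\lambda$, no entry $j\in J$ can enter $[-\delta,\delta]$ between times $n_\lambda$ and $n^*$. The steps are $O(\tau)$, so

$$
\operatorname{sgn}(v_j)\,x_j^n\ge\delta\qquad(j\in J,\ n_\lambda\le n\le n^*). \tag{A.4}
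$$

In particular, $v_j\bar x_j>0$ for $j\in J$. Since $\bar x$ is orthogonal to $\ker A$ and $\bar x_1>0$, it follows that $v_1<0$.

Put $w=v/|v_1|$ and $W=\sum_{j\in J}|w_j|$. The vector $x^\natural+cw$ is another solution of $Ax=y$, and its $l_1$ norm is $cW$. Hence $W>1$.

For $n_\lambda\le n\le n^*$, define

$$
u_n=\frac1W\sum_{j\in J}|w_j||x_j^n|\ \ge\delta,\qquad f_n=\langle w,x^n\rangle=Wu_n-x_1^n .
$$

Suppose that $n_\lambda\le n<n^*$ and $f_{n+1}\le(W-1)\delta$. Then

$$
x_1^{n+1}\ge Wu_{n+1}-(W-1)\delta\ge u_{n+1}\ge\delta. \tag{A.5}
$$

Since $Aw=0$, equations (2.1), (2.2) and (A.4) give

$$
f_n-f_{n+1}=\lambda\mu q\Big(\sum_{j\in J}|w_j||x_j^{n+1}|^{q-1}-(x_1^{n+1})^{q-1}\Big).
$$

The function $t\mapsto t^{q-1}$ is convex and decreasing on $(0,\infty)$. Jensen's inequality and (A.5) therefore yield

$$
f_n-f_{n+1}\ge\lambda\mu q\,(W-1)\,u_{n+1}^{q-1}>0. \tag{A.6}
$$

Now $f_{n_\lambda}\to\langle w,\bar x\rangle=0$ and $|f_{n+1}-f_n|\le C\tau$. So, for small $\lambda$, the inequality $f_n\le f_{n_\lambda}$ implies $f_{n+1}\le(W-1)\delta$. By induction, (A.5) and (A.6) hold for all $n_\lambda\le n<n^*$.

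If $n^*$ is finite, (A.5) contradicts $x_1^{n^*}\le0$. If $n^*=\infty$, then (A.6) and the boundedness of $u_n$ give $f_n\to-\infty$, which contradicts the boundedness of the iterates. This proves the first assertion.

For the second, let the columns be pairwise non-parallel unit vectors, and let $Ax=cA_1$. Then $c=\sum_jx_jA_1^TA_j\le\|x\|_1$, with equality only for $x=ce_1$. ∎

### A.4 Proof of Property 3.5

The matrix $A^+A$ is the projection onto a uniformly random subspace of dimension $m$. Hence

$$
\bar x=bx^\natural+\sqrt{b(1-b)k}\;\omega,
$$

where $\omega$ is uniform on the unit sphere of $(x^\natural)^\perp$. The ratio $b/(1-b)$ is distributed as a ratio of independent $\chi^2_m$ and $\chi^2_{N-m}$ variables, so it equals $(1+o_P(1))\,m/(N-m)$.

Represent $\omega$ as the normalized projection of a standard Gaussian vector. Before normalization, the numbers $x_i^\natural\omega_i$ on the support are $k$ independent standard normal variables minus their mean. After normalization, their minimum is therefore $-(1+o_P(1))\sqrt{2\log k/N}$. So (3.1) fails when

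$$
\frac{b}{1-b}<(1+o_P(1))\frac{2k\log k}{N}.
$$

Under the hypothesis, this has probability tending to one. ∎

### A.5 Two Lemmas on Random Matrices

In the setting of Section 3.3, put

$$
\alpha=\mu(2-\mu),\qquad\beta=1-\alpha/m,\qquad X_j=P_j/\sqrt{m\beta^j}.
$$

From here on, $C$ denotes absolute constants. For $a$ uniform on the unit sphere, any vector $z$ and any square matrix $B$,

$$
\mathbf E\|(I-\mu aa^T)z\|^2=\beta\|z\|^2,\qquad \mathbf E\,a^TBa=\frac{\operatorname{tr}B}{m},\qquad \operatorname{Var}(a^TBa)\le\frac{2\|B\|_F^2}{m^2}. \tag{A.7}
$$

**Lemma A.1.** *Let $s=\mu^2j/m\le2\log m$. As $m\to\infty$, in probability,*

$$
\|X_j\|_F\to1,\qquad\|X_j\|\to0,\qquad\operatorname{tr}X_j-\mathbf E\operatorname{tr}X_j\to0.
$$

*Moreover, $\mathbf E\operatorname{tr}X_j=(1+o(1))\sqrt m\,e^{-s/2}$. If $s\to\infty$, then also $\operatorname{tr}(X_j^2)\to0$ in probability.*

**Proof.** Put $\zeta=\mu^2/m^2$, so that $j\zeta=s/m\to0$. Put $\gamma=(1-\mu/m)/\sqrt\beta$. Then

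$$
\gamma^2=1-\frac{\mu^2(1-1/m)}{m\beta},\qquad \gamma^{2j}=(1+o(1))e^{-s}.
$$

For $l<j$, write $X=X_l$, $\Sigma=XX^T$ and $a=A_{l+1}$. Then $X_{l+1}=\beta^{-1/2}(I-\mu aa^T)X$. We apply (A.7) to four recursions, using $\alpha\le2\mu$.

First,

$$
\|X_{l+1}\|_F^2=\beta^{-1}\big(\|X\|_F^2-\alpha a^T\Sigma a\big).
$$

This is a martingale that starts at $1$ and has conditional variance at most $C\zeta\|X\|_F^4$. So $\mathbf E\|X_l\|_F^4\le(1+C\zeta)^j=1+o(1)$ for $l\le j$, and $\|X_j\|_F\to1$.

Second,

$$
\operatorname{tr}X_{l+1}=\beta^{-1/2}\big(\operatorname{tr}X-\mu a^TXa\big).
$$

The conditional mean is $\gamma\operatorname{tr}X$, and the conditional variance is at most $C\zeta\|X\|_F^2$. Since $\gamma\le1$, we get $\mathbf E\operatorname{tr}X_l=\sqrt m\,\gamma^l$ and $\operatorname{Var}(\operatorname{tr}X_l)\le Cj\zeta$ for $l\le j$.

Third,

$$
\|X_{l+1}X_{l+1}^T\|_F^2=\beta^{-2}\big(\|\Sigma\|_F^2-2\alpha a^T\Sigma^2a+\alpha^2(a^T\Sigma a)^2\big).
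$$

Since $1-2\alpha/m\le\beta^2$, the expectation grows by at most $C\zeta$ per step. Hence $\mathbf E\|X_j\|^4\le1/m+Cj\zeta\to0$.

Fourth,

$$
\operatorname{tr}(X_{l+1}^2)=\frac{1-2\mu/m}{\beta}\operatorname{tr}(X^2)+D_l+\frac{\mu^2}{\beta}(a^TXa)^2,
$$

where $D_l=-2\mu\beta^{-1}\big(a^TX^2a-\operatorname{tr}(X^2)/m\big)$. The $D_l$ are martingale differences with $\mathbf ED_l^2\le C\zeta$. The first coefficient lies in $[0,\gamma^2]$. The last term is nonnegative and has mean at most $C\zeta(m\gamma^{2l}+1)$. Solving the recursion from $\operatorname{tr}(X_0^2)=1$ gives

$$
\mathbf E|\operatorname{tr}(X_j^2)|\le\gamma^{2j}+C\sqrt{j\zeta}+Cj\zeta(m\gamma^{2j}+1)\le C(1+s)e^{-s}+o(1). \qquad∎
$$

**Lemma A.2.** *Let $X$ be deterministic $m\times m$ matrices with $\|X\|_F\to1$, $\|X\|\to0$, $\operatorname{tr}(X^2)\to0$ and $\operatorname{tr}X\to\kappa\in\mathbf R$. Let $v\in\mathbf R^m$ be deterministic unit vectors. For fixed $d$, let $U$ be a uniformly random $m\times d$ matrix with orthonormal columns. Then*

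$$
\big(mU^TXU,\ \sqrt m\,U^Tv\big)\to(\kappa I+Z,\ g)
$$

*in distribution, where the entries of $Z\in\mathbf R^{d\times d}$ and $g\in\mathbf R^d$ are independent standard normal variables.*

**Proof.** Write $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian matrix. Since $\Gamma^T\Gamma/m\to I$, it suffices to treat $(\Gamma^TX\Gamma,\Gamma^Tv)$.

A linear functional of this pair, with coefficients $L\in\mathbf R^{d\times d}$ and $c\in\mathbf R^d$, has the form $z^TBz+h^Tz$. Here $z$ is standard Gaussian in $\mathbf R^{md}$, $B$ is the symmetric part of $L\otimes X$, and $\|h\|=\|c\|$. We have $\|B\|\to0$, $\operatorname{tr}B\to\kappa\operatorname{tr}L$, and

$$
2\|B\|_F^2=\|L\|_F^2\|X\|_F^2+\operatorname{tr}(L^2)\operatorname{tr}(X^2)\to\|L\|_F^2 .
$$

The characteristic function of the functional is

$$
\det(I-2\mathrm itB)^{-1/2}\exp\big(-\tfrac{t^2}2h^T(I-2\mathrm itB)^{-1}h\big).
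$$

Expanding its logarithm shows that it tends to $\exp\big(\mathrm it\kappa\operatorname{tr}L-\frac{t^2}2(\|L\|_F^2+\|c\|^2)\big)$, as required. ∎

### A.6 Proof of Theorem 3.6

We prove each statement along an arbitrary sequence of signals and indices, which gives uniformity. Decreasing $p$ only enlarges the set of late indices, so we may assume $\mu^2p/m\le2\log m$.

Put $Q=P_p$ and $F=m\beta^p$. Since $\alpha\ge\mu^2$, (3.2) gives $F\to0$. By Lemma A.1, $X_p=Q/\sqrt F$ satisfies the hypotheses of Lemma A.2 in probability, with $\kappa=0$. Also $\|P\|\le\|Q\|_F\to0$ in probability, so $\|(I-P)^{-1}\|=O_P(1)$.

**Part (b).** For a late index $i$, let $b_i$ be the unit vector in the direction of

$$
(I-\mu A_{p+1}A_{p+1}^T)\cdots(I-\mu A_{i-1}A_{i-1}^T)A_i .
$$

This vector is nonzero because $\mu<1$, and it depends only on the late columns. By (2.5), $\bar x_i$ has the sign of

$$
b_i^TQy+b_i^TQ(I-P)^{-1}Py. \tag{A.8}
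$$

Split $y=y'+y''$ into the contributions of the early and the late columns. Almost surely $y''\ne0$. Put

$$
\sigma^2=\frac{F\|y''\|^2}{m^2}+\frac{\|Qy'\|^2}{m}.
$$

The matrix $Q$ is independent of $b_i$ and $y''$. So (A.7) and Markov's inequality give $\|Q^Tb_i\|=O_P(\sqrt{F/m})$ and $\|Qy\|=O_P(\sqrt m\,\sigma)$. Since $\|Py\|\le\|Qy\|$, the second term of (A.8) is $O_P(\sqrt F\sigma)=o_P(\sigma)$.

To treat the first term, multiply all early columns by one independent Haar orthogonal matrix $O$. This preserves the law of $A$ and leaves $\sigma$ and the $b_i$ unchanged. It replaces $Qy$ by

$$
\tilde r=OQO^Ty''+OQy'.
$$

Condition on everything except $O$. Choose an $m\times(d+1)$ matrix $V$ with orthonormal columns whose span contains $y''$ and the $d$ vectors $b_i$. Then $U=O^TV$ is uniformly distributed, and

$$
\frac{V^T\tilde r}{\sigma}=\frac{\sqrt F\|y''\|}{m\sigma}\,\big(mU^TX_pU\big)\frac{V^Ty''}{\|y''\|}+\frac{\|Qy'\|}{\sqrt m\,\sigma}\,\sqrt m\,U^Tv .
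$$

Here $v=Qy'/\|Qy'\|$, or any unit vector if $Qy'=0$. The squares of the two scalar coefficients sum to one, and $V^Ty''/\|y''\|$ is a unit vector. By Lemma A.2, the conditional law of $V^T\tilde r/\sigma$ is within $o_P(1)$ of $\mathcal N(0,I_{d+1})$ in the bounded Lipschitz metric.

Consequently, the $d$ quantities (A.8), divided by $\sigma$, have asymptotically the same joint law as the $d$ quantities $b_i^Tg$, where $g\sim\mathcal N(0,I_m)$ is independent of $A$. Each $b_i^Tg$ is standard normal, so the probabilities of the sign patterns also agree up to $o(1)$.

Finally, replacing a late column $A_i$ by $-A_i$ preserves the law of $A$, changes the sign of $b_i$, and leaves every other $b_j$ unchanged. So the signs of the $b_i^Tg$ are exactly uniform on $\{\pm1\}^d$.

**Part (c).** For the signals $e_i$ and $e_j$, we have $y'=0$ and $\sigma=\sqrt F/m$. The second terms in (A.8) are negligible as before. The first terms, divided by $\sigma$, are $mb_i^TX_pA_i$ and $mb_j^TX_pA_j$.

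Apply the same rotation, with a matrix $V$ of four columns whose span contains $b_i,b_j,A_i,A_j$. By Lemma A.2, the conditional law of the pair is asymptotically centered Gaussian, with unit variances and covariance $\langle b_i,b_j\rangle\langle A_i,A_j\rangle$. This covariance tends to zero in probability, which proves (c).

**Part (a).** Pass to a subsequence along which $\sqrt m\,e^{-\mu^2i/(2m)}\to\kappa\in[0,\infty]$. If $\kappa=0$, then $i-1$ satisfies (3.2) in place of $p$, and part (b) applies.

Otherwise, Lemma A.1 applies with $j=i-1$. By (2.5), $\bar x_i$ has the sign of

$$
mA_i^TX_jA_i+mA_i^TX_j(I-P)^{-1}PA_i. \tag{A.9}
$$

Since $A_i$ is independent of $X_j$, we have $\|X_j^TA_i\|=O_P(m^{-1/2})$. Conditionally on $A_i$, every factor of $P$ except the $i$-th multiplies the expected squared length by $\beta$, and the $i$-th does not increase it. So $\mathbf E\|PA_i\|^2\le\beta^{N-1}=o(1/m)$, because $N\ge p$. The second term of (A.9) is therefore $o_P(1)$.

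If $\kappa<\infty$, Lemmas A.1 and A.2 with $d=1$ show that the first term tends in distribution to $\mathcal N(\kappa,1)$. If $\kappa=\infty$, its conditional mean $\operatorname{tr}X_j$ tends to infinity in probability, while its conditional variance is at most $2\|X_j\|_F^2$. In both cases $\Pr(\bar x_i>0)\to\Phi(\kappa)$. ∎
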